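\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\ep}{\epsilon}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}\newcommand{\bK}{\mathbf K}
\newcommand{\bT}{\mathbf T}\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}\newcommand{\bG}{\mathbf G}
\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}\newcommand{\bs}{\mathbf s}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\newcommand{\parabold}[1]{\par\medskip\noindent\textbf{#1}}

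\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{Chaos of Learning under Matrix Domination\\ via a Trace Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms in games can amplify small errors exponentially. Cheung and Tao
showed that Multiplicative Weights Update (MWU) does so in a family of bimatrix games
of positive measure, which they described by ``matrix domination'' and by a linear
program.

We give a short, self-contained proof of their characterizations. The coefficient that
governs volume change is a trace involving two softmax Jacobians, and each Jacobian is
a sum of rank-one matrices. One substitution then turns the coefficient into a sum over
the $2\times2$ subgames, from which the domination theorem can be read off.

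The Lyapunov exponents printed in their 2020 preprint lack a factor $\delta^2$, where
$\delta$ is the lower bound on the probabilities in the region considered. We show by
$3\times3$ examples that the printed exponents are false, and that ours have the best
possible dependence on $\delta$.
\end{abstract}

\section{Introduction}

Two agents who repeatedly play a game, each running a learning algorithm, form a
non-linear dynamical system. Regret bounds describe the time-averages of this system.
They do not tell us whether two runs with nearly equal starting points stay close. This
paper concerns a theorem of Cheung and Tao~\cite{CT} which says that, for Multiplicative
Weights Update (MWU) in a broad family of games, nearby runs separate exponentially fast.
We first recall the two notions behind it.

\parabold{Chaos.}
Exponential separation of nearby trajectories is called \emph{Lyapunov chaos}. Cheung and
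Piliouras~\cite{CP19} established it for MWU in zero-sum games by tracking volume in the
space of cumulative payoffs. A step of size $\ep$ multiplies volume locally by
$1+C\ep^2+O(\ep^4)$, where $C$ is a function of the game and the current point. Where
$C$ is bounded below by a positive constant, the volume of a set grows exponentially,
and so its radius must too.

\parabold{Game Decomposition.}
Every bimatrix game is the sum of a zero-sum game $(\bZ,-\bZ)$ and a coordination game
$(\bC,\bC)$. The main theorem of~\cite{CT} has two parts.\footnote{All theorem numbers and
all comments on constants refer to the arXiv version of August 2020. We make no claim
about the constants in the later conference version.}
First, $C\ge0$ everywhere if and only if $\bZ$ \emph{dominates} $\bC$, which is a
comparison of their $2\times2$ submatrices (Theorem~7 there). Second, if one of these
comparisons has slack $\theta>0$, then MWU is Lyapunov chaotic in the region where all
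probabilities are at least $\delta$ (Theorem~9 there). A companion result replaces
domination by a linear-programming condition (Theorem~11 there).

Their proof rewrites $C$ in terms of expectations. It expands these to show that $C$ is
additive over the decomposition. It then expands the square of a four-term random
variable, and matches the resulting moments with those in $C$. The passage from $C$ to
chaos is imported from~\cite{CP19}. These calculations verify the criterion, but they
leave a question:
\begin{center}
\emph{Why should the $2\times2$ subgames decide how volume changes?}
\end{center}

\parabold{Our Contributions.}
The reason is that the Jacobian of the softmax map is a sum of rank-one matrices, one
for each pair of strategies. The function $C$ is a trace which is linear in each of the
two players' Jacobians. So it has one term for each pair of rows and each pair of columns.

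\smallskip\noindent\emph{A shorter proof.}
This substitution (Lemma~\ref{lem:blocks}) replaces all three expectation calculations,
namely Eqn.~(5), Lemma~4 and Observation~8 of~\cite{CT}. In the same matrix notation, the
step from volume to chaos takes one paragraph, so we prove it too
(Lemma~\ref{lem:volume}). Both parts of the main theorem follow at once
(Theorem~\ref{thm:main}). Only linear algebra and multivariable calculus are used. We
also derive the linear-programming criterion (Theorem~\ref{thm:lp}).

\smallskip\noindent\emph{The correct exponents.}
We keep the hypotheses of~\cite{CT}, and our conclusions differ from the printed ones in
one respect. Let $d$ be the total number of strategies. Theorems~9 and~11 of~\cite{CT}
state the exponents $\theta^2\delta^2\ep^2/(2d)$ and $\theta^2\ep^2/(2d)$.
\emph{We do not prove these two values, because they are false}
(Proposition~\ref{pr:sharp}). The arguments of~\cite{CT} yield
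$\theta^2\delta^4\ep^2/(2d)$ and $\theta^2\delta^2\ep^2/(2d)$; in the first case, a
product of four probabilities was bounded below by $\delta^2$ instead of $\delta^4$. We
prove these corrected values, with any constant below $1$ in place of $1/2$, and show
that their powers of $\delta$ are optimal. The proof of optimality is in the appendix,
and the other proofs do not depend on it.

\parabold{Further Related Work.}
Volume arguments for game dynamics go back to Eshel and Akin~\cite{EA}. The discrete-time
method is due to Cheung and Piliouras~\cite{CP19,CP20}. Lemma~\ref{lem:volume} is their
argument, with a Schur complement in place of the Leibniz expansion, and with injectivity
obtained from a Lipschitz bound. They also give explicit step-size thresholds, which are
not needed here. The centering step in the proof of Theorem~\ref{thm:lp} comes
from~\cite[Section~4.1]{CP19}.

The final formula of Lemma~\ref{lem:blocks} appears in the proof of Theorem~7
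of~\cite{CT}; our contribution is its direct derivation. The expansion over pairs that we
use is classical. It is the matrix form of Korkine's identity, which underlies the usual
proof of Chebyshev's sum inequality~\cite{HLP}. For the softmax Jacobian, see Gao and
Pavel~\cite{GP}. Hadiji and Sachs~\cite{HS} use the spectrum of essentially the matrix
product in~\eqref{eq:C} to decide the stability of fixed points of optimistic MWU. The
one-term case of~\eqref{eq:blocks} appears in their criterion for $2\times2$ games.

\section{Preliminary}

Vectors and matrices are written in bold, $\be_j$ is a standard basis vector, and $\one$
is the all-ones vector. Norms are Euclidean, and $B(\bs,\rho)$ is the open ball of radius
$\rho$ around $\bs$.

\parabold{Bimatrix Games.}
A game is a pair $(\bA,\bB)$ of real $n_1\times n_2$ matrices, and $d=n_1+n_2$. Its
zero-sum and coordination parts are given by $\bZ=\frac12(\bA-\bB)$ and
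$\bC=\frac12(\bA+\bB)$. A \emph{block} $b$ consists of two rows $j<j'$ and two columns
$k<k'$. For any $n_1\times n_2$ matrix $\bK$, put
\[
\bK[b]~=~(\be_j-\be_{j'})\trans\,\bK\,(\be_k-\be_{k'})~=~K_{jk}+K_{j'k'}-K_{jk'}-K_{j'k}.
\]

\parabold{MWU in Games.}
A point $\bs=(\bp,\bq)$ of the dual space $\mathbb R^{n_1}\times\mathbb R^{n_2}$
determines the mixed strategies $x_j=e^{p_j}/\sum_\ell e^{p_\ell}$ and
$y_k=e^{q_k}/\sum_\ell e^{q_\ell}$. Every fully mixed pair $(\bx,\by)$ arises in this
way. MWU with step-size $\ep>0$ iterates the map
\[
f(\bp,\bq)~=~(\bp+\ep\bA\by,~\bq+\ep\bB\trans\bx).
\]
The Jacobians of $\bp\mapsto\bx$ and $\bq\mapsto\by$ are $\bX=\diag(\bx)-\bx\bx\trans$
and $\bY=\diag(\by)-\by\by\trans$. Hence
\begin{equation}\label{eq:J}
Df=\bI+\ep\bJ,\qquad\text{where}\quad
\bJ=\begin{bmatrix}\mathbf 0&\bA\bY\\ \bB\trans\bX&\mathbf 0\end{bmatrix}.
\end{equation}
We define
\begin{equation}\label{eq:C}
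C_{(\bA,\bB)}(\bp,\bq)~=~-\tr(\bA\bY\bB\trans\bX).
\end{equation}
This is the function in~\cite[Eqn.~(4)]{CT}, term for term, since
$(\bA\bY)_{jk}=y_k(A_{jk}-[\bA\by]_j)$ and
$(\bB\trans\bX)_{kj}=x_j(B_{jk}-[\bB\trans\bx]_k)$.

\parabold{Lyapunov Chaos.}
For $\delta>0$, let $S^\delta$ be the set of dual points at which every $x_j$ and every
$y_k$ is at least $\delta$. As in~\cite{CT}, chaos in a region means that a small ball
spreads exponentially until its image first leaves the region.

\begin{definition}\label{def:chaos}
The map $f$ is \emph{Lyapunov chaotic in $S$ with exponent $\gamma>0$} if there is
$\lambda>0$ with the following property. For every $\bs\in S$, every sufficiently small
$\rho>0$, and every $t$ such that $f^\tau(B(\bs,\rho))\subseteq S$ for $0\le\tau\le t$,
\[
\sup_{\bs'\in B(\bs,\rho)}\|f^t(\bs')-f^t(\bs)\|~\ge~\lambda\rho\,e^{\gamma t}.
\]
\end{definition}

\section{Bimatrix Games}

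We set up two tools in Section~\ref{sec:tools}, one algebraic and one geometric, and
apply them in Section~\ref{sec:results}.

\subsection{Tools for Analyzing the Trace}\label{sec:tools}

\parabold{First Tool: Expansion over Blocks.}
Give the block $b$ with rows $j,j'$ and columns $k,k'$ the weight
$w_b=x_jx_{j'}y_ky_{k'}$.

\begin{lemma}\label{lem:blocks}
At every dual point,
\begin{equation}\label{eq:blocks}
C_{(\bA,\bB)}~=~-\sum_b w_b\,\bA[b]\,\bB[b]~=~\sum_b w_b\left(\bZ[b]^2-\bC[b]^2\right).
\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:pairs}
\bX~=~\sum_{j<j'}x_jx_{j'}\,(\be_j-\be_{j'})(\be_j-\be_{j'})\trans,
\end{equation}
because both sides have off-diagonal entries $-x_jx_{j'}$ and zero row sums. Substitute
this and the same formula for $\bY$ into~\eqref{eq:C}. Since
$\tr(\bA\bv\bv\trans\bB\trans\bu\bu\trans)=(\bu\trans\bA\bv)(\bu\trans\bB\bv)$, we get the
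first equality. The second holds because $\bA=\bC+\bZ$ and $\bB=\bC-\bZ$.
\end{proof}

\parabold{Second Tool: Volume Expansion.}
The next lemma turns a lower bound on the function $C_{(\bA,\bB)}$ into a Lyapunov
exponent.

\begin{lemma}\label{lem:volume}
Suppose $C_{(\bA,\bB)}\ge c>0$ on a set $S$, and let $0<\kappa<1$. For all sufficiently
small $\ep$, MWU is Lyapunov chaotic in $S$ with exponent $\kappa c\ep^2/d$ and with
$\lambda=1$.
\end{lemma}

\begin{proof}
The entries of $\bX$ and $\bY$ lie in $[-1,1]$, so the operator norm of $\bJ$ is at most
some constant $L$ on all of $\mathbb R^d$. Take $\ep L<1$. Then $Df$ is invertible, and
$f$ is injective because $\|f(\bs)-f(\bs')\|\ge(1-\ep L)\|\bs-\bs'\|$. Taking a Schur
complement in~\eqref{eq:J} gives
\[
\det Df~=~\det(\bI-\ep^2\bA\bY\bB\trans\bX)~=~1+\ep^2C_{(\bA,\bB)}+O(\ep^4),
\]
uniformly on $\mathbb R^d$. So for small $\ep$ we have $\det Df\ge e^{\kappa c\ep^2}$ on
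$S$. Let $U=B(\bs,\rho)$ and $t$ be as in Definition~\ref{def:chaos}, and let $R$ be the
supremum there. The set $f^t(U)$ lies in a closed ball of radius $R$. Changing variables
$t$ times, we obtain
\[
(R/\rho)^d~\ge~\vol(f^t(U))/\vol(U)~\ge~e^{\kappa c\ep^2t}.\qedhere
\]
\end{proof}

\subsection{Results for Bimatrix Games}\label{sec:results}

Fix any $\kappa\in(0,1)$. The constant used in~\cite{CT} is $\kappa=1/2$.

\subsubsection{First Characterization: Matrix Domination}

\begin{definition}[\cite{CT}]
$\bZ$ \emph{dominates} $\bC$ if $|\bZ[b]|\ge|\bC[b]|$ for every block $b$. For
$\theta>0$, it \emph{$\theta$-dominates} $\bC$ if, in addition,
$|\bZ[b]|\ge|\bC[b]|+\theta$ for at least one block $b$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $(\bA,\bB)$ be any bimatrix game.
\begin{enumerate}
\item[(a)] $C_{(\bA,\bB)}\ge0$ on the whole dual space if and only if $\bZ$ dominates
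$\bC$.
\item[(b)] If $\bZ$ $\theta$-dominates $\bC$, then for all sufficiently small $\ep$, MWU
is Lyapunov chaotic in $S^\delta$ with exponent $\kappa\,\theta^2\delta^4\ep^2/(n_1+n_2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Domination says that every term of~\eqref{eq:blocks} is non-negative, so it implies
$C_{(\bA,\bB)}\ge0$. Conversely, suppose $C_{(\bA,\bB)}\ge0$ everywhere and fix a block
$b$. Let $\bx$ and $\by$ tend to the uniform distributions on its two rows and its two
columns. Then $w_b\to1/16$ and all other weights tend to $0$, so $\bZ[b]^2\ge\bC[b]^2$.

(b) All terms of~\eqref{eq:blocks} are non-negative, and one block has
$\bZ[b]^2-\bC[b]^2\ge\theta^2$. On $S^\delta$ its weight is at least $\delta^4$. Apply
Lemma~\ref{lem:volume} with $c=\theta^2\delta^4$.
\end{proof}

This completes the proof of the main theorem. Replacing $\bB$ by $-\bB$ in~(a) gives the
mirror statement: $C_{(\bA,\bB)}\le0$ everywhere if and only if $\bC$ dominates $\bZ$.
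The games in~(b) form a set of positive measure. Indeed, $Z_{jk}=2\theta jk$ and
$\bC=\mathbf 0$ give slack at least $2\theta$ on every block, so all nearby games have
slack at least $\theta$ on every block.

\subsubsection{Second Characterization: Linear Program}

A matrix $\bT$ is \emph{trivial} if it has the form $T_{jk}=g_j+h_k$. The linear program
of~\cite{CT} computes the distance from $\bK$ to the trivial matrices,
\[
r(\bK)~=~\min_{\bT\text{ trivial}}~\max_{j,k}~|K_{jk}-T_{jk}|.
\]

\begin{theorem}\label{thm:lp}
If $(\delta\,r(\bZ))^2\ge r(\bC)^2+(\theta\delta)^2$ with $\theta>0$, then for all
sufficiently small $\ep$, MWU is Lyapunov chaotic in $S^\delta$ with exponent
$\kappa\,\theta^2\delta^2\ep^2/(n_1+n_2)$.
\end{theorem}

\begin{proof}
Fix a point of $S^\delta$ and put $Q(\bK)=\tr(\bK\bY\bK\trans\bX)$. By
Lemma~\ref{lem:blocks}, $Q(\bK)=\sum_bw_b\bK[b]^2$ and $C_{(\bA,\bB)}=Q(\bZ)-Q(\bC)$. A
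trivial matrix has $\bT[b]=0$ for all $b$, so $Q(\bK-\bT)=Q(\bK)$. The definitions of
$\bX$ and $\bY$ give
\[
Q(\bK)~=~\sum_{j,k}x_jy_kK_{jk}^2~-~(\bK\trans\bx)\trans\diag(\by)(\bK\trans\bx)
~-~(\bK\by)\trans\bX(\bK\by).
\]
Both subtracted terms are non-negative, the second by~\eqref{eq:pairs}. Applying this
formula to $\bK-\bT$ with an optimal $\bT$ gives $Q(\bK)\le r(\bK)^2$. Next apply it to
$\bK'=(\bI-\one\bx\trans)\bK(\bI-\by\one\trans)$, which differs from $\bK$ by a trivial
matrix. Now both subtracted terms vanish, so
$Q(\bK)\ge\delta^2\max_{j,k}(K'_{jk})^2\ge\delta^2r(\bK)^2$. Therefore
$C_{(\bA,\bB)}\ge\delta^2r(\bZ)^2-r(\bC)^2\ge\theta^2\delta^2$, and
Lemma~\ref{lem:volume} applies.
\end{proof}

\subsubsection{Optimality of the Exponents}

The following upper bounds concern the dynamics itself, so no other method of proof can
improve the powers of $\delta$ above.

\begin{proposition}\label{pr:sharp}
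Let $0<\delta\le1/20$.
\begin{enumerate}
\item[(a)] Some $3\times3$ game satisfies the hypothesis of Theorem~\ref{thm:main}(b)
with $\theta=1$, while for every $\ep>0$, every Lyapunov exponent of MWU in $S^\delta$ is
at most $8\delta^4\ep^2$.
\item[(b)] Some $3\times3$ game satisfies the hypothesis of Theorem~\ref{thm:lp} with
$\theta=1/4$, while for every $\ep>0$, every Lyapunov exponent of MWU in $S^\delta$ is at
most $2\delta^2\ep^2$.
\end{enumerate}
These bounds are strictly smaller than $\delta^2\ep^2/12$ and $\ep^2/192$, the respective
exponents stated in Theorems~9 and~11 of~\cite{CT}.
\end{proposition}

The exponent printed in Theorem~9 of~\cite{CT} does hold if $n_1,n_2\ge3$ and
\emph{every} block has slack at least $\theta$. In that case
$\sum_{j<j'}x_jx_{j'}=\frac12\sum_jx_j(1-x_j)\ge\delta$ on $S^\delta$, and likewise for
$\by$. Hence $\sum_bw_b\ge\delta^2$, and Lemma~\ref{lem:volume} applies with
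$c=\theta^2\delta^2$.

\appendix

\section{Proof of Proposition~\ref{pr:sharp}}

We construct two games that have a fixed point in the interior of $S^\delta$, and we
bound the rate of expansion at that point.

\parabold{The Games.}
Let $a=2\delta$ and $\bg_i=\be_i-a\one\in\mathbb R^3$. For $i\in\{1,2\}$, let $\bG_i$ be
the game
\[
\bA=\bg_1\bg_1\trans,\qquad \bB=-\bg_i\bg_i\trans .
\]
Since $\bX\one=\bY\one=\mathbf 0$, Eqn.~\eqref{eq:C} gives $C_{\bG_i}=X_{1i}Y_{1i}$. In
both games, the block $b$ with rows $1,2$ and columns $1,2$ has $\bA[b]=1$ and
$\bB[b]=-1$. Thus $\bZ[b]=1$ and $\bC[b]=0$.

In $\bG_2$ we have $C_{\bG_2}=x_1x_2y_1y_2\ge0$. So $\bZ$ dominates $\bC$ by
Theorem~\ref{thm:main}(a), and the block $b$ shows that it $1$-dominates $\bC$.

In $\bG_1$ we have $\bC=\mathbf 0$. Also $r(\bZ)\ge1/4$, because $(\bZ-\bT)[b]=1$ for
every trivial $\bT$. So the hypothesis of Theorem~\ref{thm:lp} holds with $\theta=1/4$.

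\parabold{The Fixed Point.}
Choose $\bs$ with $\bx=\by=(a,a,1-2a)$. This point is interior to $S^\delta$. In both
games it is fixed by $f$, since $\bg_i\trans\bx=\bg_1\trans\by=0$. Let
$c=C_{\bG_i}(\bs)$, so that $c=a^4$ in $\bG_2$ and $c=a^2(1-a)^2$ in $\bG_1$.

At $\bs$, the matrix $\bJ^2$ is block diagonal, with diagonal blocks
$\bA\bY\bB\trans\bX$ and $\bB\trans\bX\bA\bY$. Each has rank at most one and trace $-c$.
So every eigenvalue of $\bJ$ is $0$ or $\pm\sqrt{-c}$, and the spectral radius of
$\bI+\ep\bJ$ is at most $\sqrt{1+c\ep^2}$.

\parabold{The Upper Bound.}
Suppose Definition~\ref{def:chaos} holds in $S^\delta$, or just in its interior, with
constants $\lambda$ and $\gamma$. Fix $t$. By continuity, every sufficiently small ball
around $\bs$ stays in the interior of $S^\delta$ for $t$ steps. Divide the inequality in
the definition by $\rho$ and let $\rho\to0$. This gives
\[
\|(\bI+\ep\bJ)^t\|~=~\|Df^t(\bs)\|~\ge~\lambda e^{\gamma t}.
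\]
Now take $t$-th roots and let $t\to\infty$. By the spectral radius formula,
$e^\gamma\le\sqrt{1+c\ep^2}$, so $\gamma\le c\ep^2/2$. This is at most $8\delta^4\ep^2$
in $\bG_2$ and at most $2\delta^2\ep^2$ in $\bG_1$. Finally, $\delta^2\le1/400$ implies
$8\delta^4<\delta^2/12$ and $2\delta^2<1/192$. \qed

\end{document}
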